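# Limits of Learning and Generalization in Minimax Real-Time Heuristic Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Max LRTA\* localizes a robot in a known maze by learning values for sets of poses. Koenig proved that it makes only finitely many mistakes when a task repeats, and observed fast convergence and small memory consumption in random mazes. He left open where this behavior ends and suggested two remedies for hard cases: propagating values from sets of poses to their supersets, and using function approximators. In this article, we prove lower bounds for the method and for both remedies.

First, zero-initialized Min-Max LRTA\* stores $2^{\Theta(N)}$ values before it converges in the worst case over mazes with $N$ cells and start beliefs. This holds even if the start pose never changes and propagation to supersets is free. It makes $2^{\Theta(N)}$ mistakes if its local search spaces have size $2^{o(N)}$.

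Second, we consider approximators that are monotone circuits over the reals, such as neural networks with non-negative weights and nondecreasing activations. For every constant $\rho\geq1$, there are mazes in which every consistent heuristic of this kind that is within a factor $\rho$ of the minimax goal distance of the start belief has size $2^{N^{\Omega(1/\rho)}}$. Polynomial size can leave a factor of $\Omega(\log N/\log\log N)$. If Min-Max LRTA\* uses such approximators and Koenig's local search spaces that extend to a gain in information, the same trade-off holds for the plan-execution time of every run. These bounds are unconditional, and the optimal plan in all of the mazes is to walk straight ahead.

Finally, we show that consistent Boolean circuits of polynomial size, monotone or not, do not always permit convergence unless factoring has circuits of polynomial size.

## 1 Introduction

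Real-time heuristic search methods act before they have a complete plan and improve with experience. Min-Max LRTA\* [13, 15] extends Korf's LRTA\* [16] to nondeterministic domains. Its main application is a robot that has a map of a maze but does not know its position and orientation (pose). The states of this domain are beliefs, that is, sets of possible poses.

Koenig [13, Theorem 6] calls a run a mistake if it is longer than the minimax goal distance of the start state, and shows that the number of mistakes is finite. For mazes, his argument gives a bound that is exponential in the number of cells. His experiments are far more favorable: localization tasks in random mazes of size $49\times49$ converge after about a hundred runs or fewer on average.

One could hope that the exponential bound is an artifact. Beliefs in mazes are constrained by the geometry. They are also ordered, since a robot that considers more poses possible cannot have an easier task. Section 6.6 of [13] proposes to exploit this order by copying values to supersets, and suggests function approximators as a stronger form of generalization.

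We obtain the following results for localization tasks that are repeated with the same start pose. All of them hold for every tie-breaking rule.

- **Tables.** The exponential bound is tight for zero-initialized tables, up to the constant in the exponent, with or without propagation to supersets (Theorem 4). The bound on memory holds for all local search spaces, and the bound on mistakes for all of subexponential size. The example uses a prescribed start belief.
- **Size of the mistakes.** With the larger local search spaces of Koenig's experiments, each of the first $2^{\Omega(N^{1/9})}$ runs of the table version can be longer than optimal by a factor of $\Omega(N^{1/9})$ (Theorem 6).
- **Monotone approximators.** Consistent monotone circuits need size $2^{N^{\Omega(1/\rho)}}$ in the worst case to come within a constant factor $\rho$ of the correct value at the start belief alone (Theorem 9). This does not depend on how the circuit is trained. A superpolynomial bound holds even in mazes for which a consistent heuristic that is computable in polynomial time makes the first run optimal (Theorem 10).
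- **Arbitrary approximators.** Consistent Boolean circuits need superpolynomial size in the worst case to be exact at the start belief, unless all disjoint pairs of NP sets can be separated by circuits of polynomial size (Theorem 11).

The idea behind these results is to view converged values as a proof that no shorter plan exists. Such a proof has to give large values to all beliefs that can be reached quickly, and small values to all beliefs that can be resolved quickly. It therefore distinguishes two families of sets. We build mazes in which it is hard to distinguish these families, although it is easy to act optimally. This is the interpolation method of proof complexity [17, 20], applied to learned heuristics.

In the following, we first describe the search methods and their basic properties. We then treat tables, construct mazes from set systems, and treat function approximators. Section 7 discusses earlier work.

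## 2 Min-Max LRTA\* with Generalization

In this section, we describe the tasks and search methods of [13] and our measure of memory.

### 2.1 Localization Tasks

A *maze* is a connected set of $N$ cells of the square grid that no nontrivial rotation maps to itself. All other cells are walls. The robot can turn left, turn right, or move forward into a free cell. It observes which of the four cells around it are walls, relative to its orientation. Actions and observations are free of noise.

A *belief* is a nonempty set of poses that give the same observation. An action $a$ moves all poses of a belief $b$, and the next observation partitions the result. The parts form the set $succ(b,a)$ of successor beliefs. The action is *informative* if there is more than one part. The goal beliefs are those with one pose. For a function $v$ on beliefs, let

$$(\mathcal Bv)(b)=1+\min_a\ \max_{b'\in succ(b,a)}v(b').$$

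The minimax goal distance $gd$ is zero on goal beliefs and satisfies $gd=\mathcal B\,gd$ elsewhere. It is at most $6N$, because a depth-first traversal of the maze determines the pose.

A *task* consists of a maze, a start belief $b_{start}$, and a true start pose $p_0\in b_{start}$. A *run* starts there and ends in a goal belief. It is a *mistake* if it has more than $gd(b_{start})$ actions. As in the experiments of [13], the task is repeated with the same $p_0$, and only the learned values carry over.

### 2.2 The Search Methods

Min-Max LRTA\* maintains non-negative *u-values* $u(b)$ that are zero on goal beliefs. It chooses a local search space, which is a set of non-goal beliefs that includes the current one. A minimax search then updates the values in this space so that they satisfy [13, Theorem 1]

$$u_{new}(b)=\max\bigl(u_{old}(b),(\mathcal Bu_{new})(b)\bigr).\tag{1}$$

The robot executes an action that minimizes the largest u-value of a successor. It may continue to do so without a new search while it remains in the local search space. Consequently, whenever it moves from $b$ to $b'$,

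$$u(b)\ge1+u(b').\tag{2}$$

We allow a *generalization step* before each local search space is generated. This step may increase the u-values of any non-goal beliefs. The method has *converged* when a run changes no u-value. Two special cases from [13] are important.

The *table version* starts with $u=0$. Its generalization steps consist of any number, possibly zero, of assignments $u(b):=\max(u(b),u(b'))$ with $b'\subset b$. An *entry* is a belief whose value has been increased by a minimax search. We count only entries, so that propagation to supersets costs nothing.

The *gain-directed* local search spaces are those of [13, Figure 10]. They are grown from the current belief along uninformative actions until the greedy action sequence ends with an informative action. The robot executes this sequence, which we call a *subplan*, without changing any u-value. It then plans again.

### 2.3 Function Approximators

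**Definition 1** *A function $v\ge0$ on beliefs is* consistent *if it is zero on goal beliefs and $v\le\mathcal Bv$ on all other beliefs.*

Induction on $gd$ shows that consistent functions are admissible, that is, $v\le gd$.

A *monotone circuit* has one input bit per pose, which says whether the pose is in the belief, and may also use real constants. Each gate computes an arbitrary nondecreasing real function of two inputs, constants, or earlier gates. Its *size* is the number of gates. These are the monotone real circuits of [6, 20]. They can form sums, minima, maxima, and thresholds with unlimited precision and depth. A neural network with $c$ connections, non-negative weights, and nondecreasing activations is a monotone circuit of size $O(c)$.

**Definition 2** *A* certificate *for the u-values is a monotone circuit that computes a consistent function $v\ge u$.*

A consistent monotone approximator is its own certificate. The definition also covers u-values that are themselves neither monotone nor consistent, as can happen in the table version.

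## 3 Properties of the U-Values

In this section, we relate entries, certificates, and mistakes.

**Theorem 1** *In the table version, the function $\bar u(b)=\max_{b'\subseteq b}u(b')$ is always consistent. If $\bar u(b)>0$, then the maximum is attained at an entry. Thus, a table with $E\geq1$ entries has a certificate of size $O(NE)$.*

Proof: If $b'\subseteq b$, then both beliefs have the same actions, and each successor of $b'$ is contained in a successor of $b$ under the same action. Thus, $\mathcal B\bar u$ is nondecreasing under inclusion. It therefore suffices to maintain $u\le\mathcal B\bar u$ on non-goal beliefs.

This holds initially. Propagation to supersets does not change $\bar u$ and keeps $u\le\bar u\le\mathcal B\bar u$. After a minimax search, both terms on the right of (1) are at most $\mathcal B\bar u_{new}$, and so are the unchanged values.

Now take a maximizing subset $b'$ that is minimal under inclusion. The last increase of its value cannot have come from a proper subset, so $b'$ is an entry. Hence $\bar u$ is a maximum of $E$ weighted conjunctions. ■

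Our examples have a unique and very simple optimal behavior.

**Definition 3** *A task is* straight of length $D$ *if $gd(b_{start})=D$ and the only run from $p_0$ with at most $D$ actions consists of $D$ forward moves.*

**Theorem 2** *Consider a straight task of length $D$ and a run at whose end $u(b_{start})<D$. Then this run has changed a u-value, and all but at most $D-1$ of the runs so far were mistakes.*

Proof: Every run has at least $D$ actions. If it changes no value, then (2) gives $u(b_{start})\ge D$.

All runs that are not mistakes visit the same beliefs $b_0,\dots,b_D$. By (2) and induction, $u(b_{D-j})\ge j$ after $j\le D$ of these runs. Thus, there have been fewer than $D$ of them. ■

A single run cannot be very long. This follows by restricting the potential argument of [13, Section 4.3] to the visited beliefs.

**Theorem 3** *If the u-values remain admissible, then every run has at most $96N^3$ actions.*

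Proof: The current belief is determined by the true current pose and the set of start poses that have not been ruled out. There are $4N$ poses, and these sets are nested during a run. Thus, the set $V$ of visited beliefs has at most $16N^2$ elements. The sum of the u-values over $V$ without the current belief lies between $0$ and $6N|V|$. Updates do not decrease it, and by (2) every action increases it by at least one. ■

## 4 A Tight Bound for Tables

In this section, we determine the worst case of the table version. There are at most $2^{4N}$ beliefs, and their values are integers between $0$ and $6N$. Every mistake increases a value, by (2) and admissibility. Thus, the numbers of entries and mistakes are $2^{O(N)}$. This is Koenig's argument.

The matching example consists of two combs. Each false hypothesis can be ruled out by looking into one particular tooth. Looking into all teeth takes too long, but any small group of hypotheses is cheap to rule out. Thus, only large beliefs have large values, and a large belief has few relevant supersets.

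**Theorem 4** *For every $k\ge1$, there is a straight task with $N=234k+17$ cells and length $D=36k+1$ on which the table version needs at least $(6/5)^k$ entries to converge. If its local search spaces contain at most $K$ beliefs, then it makes at least*

$$\frac{(6/5)^k}{96KN^3}-D$$

*mistakes. Hence its worst-case number of entries is $2^{\Theta(N)}$, and so is its worst-case number of mistakes if $K=2^{o(N)}$.*

Proof: Let $n=6k$ and $W=8n+2$, so that $D=6n+1$. The maze consists of

- the lower row $(x,0)$ for $-W\le x\le6n+3$, with a tooth $(x,1)$ at each even $x$;
- the upper row $(x,3)$ for $-W\le x\le4n+1$, with a tooth $(x,4)$ at each even $x$;
- the cell $(-W,2)$, which joins the combs, and the cell $(0,5)$, which lengthens one tooth.

It has $39n+17$ cells. It has no rotational symmetry, because all other cells lie on one side of its unique longest row. The start belief consists of $p_0$ at $(0,0)$ and hypotheses $i=1,\dots,n$ at $(-2i,3)$, all facing east.

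During the first $D$ actions, hypothesis $i$ is ruled out exactly when the robot first enters $(2i,1)$ or $(4n+1+2i,0)$. Each of these cells concerns only one hypothesis. Thus, every successor belief other than the true one is a goal belief, and $D$ forward moves localize the robot from every start pose.

*The task is straight.* Consider a run with at most $D$ actions. Entering a tooth and resuming horizontal travel takes at least six actions that are not horizontal moves. Entering all teeth $(2i,1)$ for $1\le i\le n$ would therefore take at least $2n+6(n-1)>D$ actions.

Let $j$ be the largest index whose tooth is not entered. The robot has to reach $x=4n+1+2j$. It cannot return to $x\le2n$ afterwards, since $(4n+3)+(2n+3)>D$. Thus, it enters teeth $j+1,\dots,n$ before, and needs at least

$$4n+1+2j+6(n-j)=D+4(n-j)$$

actions. Hence $j=n$, and all actions are forward moves.

*The table is large.* Assume that $u(b_{start})\ge D$. For a set $X\subseteq\{1,\dots,n\}$ of size $k$, walk to $(2n,0)$, look into the teeth of $X$ on the way, and end facing east. This takes $2n+6k=3n$ actions and results in a belief $b_X$. Consistency gives $\bar u(b_X)\ge3n+1$. By Theorem 1, some entry $b\subseteq b_X$ has $gd(b)\ge u(b)\ge3n+1$.

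Let $J$ be the set of hypotheses in $b$. Turning around and looking into their teeth shows that $gd(b)\le2n+6|J|$. Thus, $|J|>k$. The entry $b$ can serve only sets $X$ that are disjoint from $J$. These are at most a fraction $(1-k/n)^k=(5/6)^k$ of all sets $X$. Hence there are at least $(6/5)^k$ entries.

By Theorem 3, each run creates at most $96KN^3$ entries. Theorem 2 now gives the claims about convergence and mistakes. ■

## 5 Covering Mazes

In this section, we construct the mazes for all remaining results. The robot has no prior knowledge of its pose in them. We use one nearly identical block per hypothesis, in the manner of the hardness proofs for localization in [3, 24].

### 5.1 The Construction

Let $S_1,\dots,S_M$ be sets with union $[m]=\{1,\dots,m\}$, and let $\tau$ be the smallest number of them that cover $[m]$. Choose integers $\ell$ and $D$, and define $w$ and $L$, so that

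$$w=2m+8M+6,\qquad \ell\ge w,\qquad 2\ell\le D\le(2\tau-1)\ell,\qquad L=2\ell+w.$$

The maze has blocks $0,\dots,m$ (Figure 1). In its own coordinates, every block contains

- a *spine* $(x,0)$ for $-1\le x\le4M+1$;
- an *exit* $(0,y)$ for $1\le y\le D+3$;
- for each $j=1,\dots,M$, an *arm* $(4j,y)$ for $-1\le y\le\ell+m+1$.

The *marks* of $i\in[m]$ are the positions $(0,D-m+i)$ and $(4j,\ell+i)$ for all $j$ with $i\in S_j$. Block $i$ additionally contains the two cells to the left and right of each mark of $i$. Block $0$ has no additional cells. We shift block $i$ to the east by $(4M+4)i$ and join the blocks by the row $y=D+2$, $-1\le x\le(4M+4)m+1$.

```
  ──┼───────────────────    joining row, height D+2
    │
    ┼                       mark at height D−m+i
    │     │     │     │
    │     ┼     │     ┼     marks at height ℓ+i
    │     │     │     │
   ─┴─────┼─────┼─────┼─    spine
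  exit  arm 1 arm 2 arm 3
```

Figure 1: Block $i$ for an Element of $S_1$ and $S_3$

The true start pose $p_0$ is the origin of block $0$, facing north. The origins are the only cells with exactly three free neighbors, and all of them have their wall to the south. Thus, the maze has no rotational symmetry. We let $b_{start}$ contain all poses that agree with the first observation, namely the $m+1$ origins, facing north.

Let $p$ be a pose of block $0$ at height at most $D$, and let $R\subseteq[m]$ have no element with a mark at $p$. We write $\langle R,p\rangle$ for the belief that consists of the copies of $p$ in the blocks $R\cup\{0\}$.

An action that takes $p$ to another such pose $p'$ has the successor $\langle R',p'\rangle$, where $R'$ is $R$ without the element marked at $p'$, if any. Since no position is a mark of two elements, any other successor is a goal belief. Hence consistency at $\langle R,p\rangle$ requires, for this action, exactly that

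$$v\langle R,p\rangle\le1+v\langle R',p'\rangle.\tag{3}$$

**Theorem 5** *Every covering maze has the following properties.*

*(a) Its task is straight of length $D$.*

*(b) Let $v$ be consistent and $f(R)=v\langle R,p_0\rangle$. If $R$ is covered by $s$ of the sets, then $f(R)\le sL$. If $R$ is the complement of a union of $s$ of the sets, then $f(R)\ge v(b_{start})-sL$.*

*(c) If a run with gain-directed local search spaces has at most $(2\tau-1)\ell$ actions, then at its end $u\langle R,p_0\rangle>D-m$ for some $R$.*

Proof: A run that rules out all hypotheses in the arms has to climb above height $\ell$ in at least $\tau$ arms, and has to return from all but one of them. It therefore has more than $(2\tau-1)\ell\ge D$ actions.

(a) A run with at most $D$ actions thus reaches a mark in the exit. It cannot also reach a mark in an arm, since $(D-m+1)+(\ell+1)>D$. Hence it rules out hypothesis $m$ at $(0,D)$ and consists of $D$ forward moves. These moves localize the robot from every start pose.

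(b) Walking from $p_0$ to height $\ell+m$ in arm $j$ and back to $p_0$ takes $2(\ell+m)+8j+6\le L$ actions. Thus, (3) gives $f(R)\le L+f(R\setminus S_j)$. Both claims follow by iteration, since $f(\emptyset)=0$ and $f([m])=v(b_{start})$.

(c) Some hypothesis is ruled out in the exit. Consider the subplan that ends with the first such event. It begins at $p_0$ or in an arm. Hence it passes through a belief $\langle R,p_0\rangle$ with more than $D-m$ of its actions remaining. The claim follows from (2), because no value changes during a subplan. ■

### 5.2 Large Mistakes

In the experiments of [13], the first gain-directed localization run is on average at most 39 percent longer than worst-case optimal. In the worst case, the overhead is polynomial and lasts for exponentially many runs.

**Theorem 6** *For every $k\ge4$, there is a covering maze with $N=\Theta(k^9)$ cells in which each of the first $\lfloor e^k/(4N^2)\rfloor$ runs of the table version with gain-directed local search spaces has more than $(k/4)\,gd(b_{start})$ actions.*

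Proof: Use the $m=k^3$ singletons as sets, so that $\tau=m$. Let $t=k^2$, $\ell=w$, and $D=7t\ell$. Then $L=3\ell$, $N=\Theta(m^3)$, and $(2\tau-1)\ell\ge kD/4$.

Assume that some run has at most $kD/4$ actions. By Theorem 5(c), $\bar u(b_{start})>D-m>2tL$ at its end. Apply Theorem 5(b) to $\bar u$. For every $X\subseteq[m]$ of size $t$, we obtain $f([m]\setminus X)>tL$. Thus, $\langle[m]\setminus X,p_0\rangle$ contains an entry with a value larger than $tL$.

If $J$ is the set of hypotheses in this entry, then its value is at most $f(J)\le|J|L$. Hence $|J|>t$, and the entry serves at most a fraction $(1-t/m)^t\le e^{-k}$ of the sets $X$. There are therefore at least $e^k$ entries.

A run has at most $m<N$ subplans. Each local search space has at most $4N$ beliefs, since its beliefs are connected by uninformative actions and are thus determined by the true pose. Hence a run creates fewer than $4N^2$ entries. ■

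## 6 Lower Bounds for Function Approximators

The mazes of Theorems 4 and 6 exploit that a table cannot count hypotheses. An approximator can do this with one sum. In this section, we choose set systems that defeat all monotone circuits.

### 6.1 Monotone Approximators

By Theorem 5(b), a good consistent function has to distinguish the unions of a few sets from the complements of such unions. This is hard if a random complement is unlikely to contain any given small set. The tool is the following form of the bottleneck counting of Haken and Cook [6]; see also Jukna [12] and Sokolov [21]. We claim no novelty for it.

**Theorem 7** *Let $r\ge2$, and let $P$ be a random subset of $[m]$ with $\Pr[T\subseteq P]\le(4r)^{-|T|}$ whenever $|T|\le r$. Assume that a monotone circuit on $m$ input bits computes a function $f$ with $f(P)>f([m]\setminus Q)$ for all $P$ and $Q$ in the support of the distribution. Then it has at least $2^{r-1}$ gates.*

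Proof: See the appendix. ■

**Definition 4** *A set system is* $r$-dispersed *if there is a distribution over its sets under which every $T\subseteq[m]$ with $|T|\le r$ is intersected with probability at least $|T|/(4r)$.*

**Theorem 8** *Let $r\ge2$ be a power of two and $t=4r\log_2(4r)$. Consider a covering maze with $\ell=w$ for an $r$-dispersed set system. Every consistent function $v$ that is computed by a monotone circuit with fewer than $2^{r-1}$ gates satisfies $v(b_{start})\le6t\ell$.*

Proof: Let $P$ be the complement of the union of $t$ independently drawn sets. For $|T|\le r$,

$$\Pr[T\subseteq P]\le\Bigl(1-\frac{|T|}{4r}\Bigr)^t\le e^{-|T|\log_2(4r)}\le(4r)^{-|T|}.$$

Fixing inputs of the circuit yields a circuit for $f(R)=v\langle R,p_0\rangle$ of the same size. If $v(b_{start})>6t\ell=2tL$, then Theorem 5(b) gives $f(P)>tL\ge f([m]\setminus Q)$ for all $P$ and $Q$ in the support. This contradicts Theorem 7. ■

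It remains to find dispersed set systems whose smallest covers have many more than $t$ sets. Random systems have this property. In the following theorem, $\alpha$ measures the error of the values and $\beta$ the overhead in plan-execution time.

**Theorem 9** *Let $\alpha,\beta\ge1$ be integers and let $r\ge4\alpha\beta$ be a power of two. There is a covering maze with $\log N=\Theta(\alpha\beta\log r)$, where the implied constants are absolute, that has the following properties.*

*(a) Every consistent function $v$ that is computed by a monotone circuit with fewer than $2^{r-1}$ gates satisfies $v(b_{start})<gd(b_{start})/\alpha$.*

*(b) Run Min-Max LRTA\* with any initial values and generalization steps. Assume that its u-values at the end of some run have a certificate with fewer than $2^{r-1}$ gates. Then it has not converged, and all but fewer than $N$ of its runs so far were mistakes. If its local search spaces are gain-directed, then every run so far had more than $\beta\,gd(b_{start})$ actions.*

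Proof: Let

$$\kappa=4\alpha\beta,\qquad t=4r\log_2(4r),\qquad M=(4r)^4,\qquad m=(4r)^{8\kappa}M.$$

Put each element into each set independently with probability $1/r$.

*Dispersion.* Fix $T$ with $1\le s=|T|\le r$. Each set intersects $T$ with probability at least $s/r-\binom s2/r^2\ge s/(2r)$. By the Chernoff bound, the probability that fewer than $Ms/(4r)$ sets intersect $T$ is at most $e^{-Ms/(16r)}=e^{-16r^3s}$. Since $4\le\kappa\le r$, we have $\ln m=(8\kappa+4)\ln(4r)\le9r^2$. Thus, the system fails to be $r$-dispersed under the uniform distribution with probability at most

$$\sum_{s\ge1}\bigl(me^{-16r^3}\bigr)^s<\tfrac12.$$

*Size of covers.* A fixed collection of at most $\kappa t$ sets misses a given element with probability at least

$$(1-1/r)^{\kappa t}\ge4^{-\kappa t/r}=(4r)^{-8\kappa}.$$

It therefore covers $[m]$ with probability at most $e^{-M}$. There are at most $2^M$ collections, and $(2/e)^M<1/2$.

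Consequently, some system is $r$-dispersed, which implies that its union is $[m]$, and has $\tau>\kappa t$. Take its covering maze with $\ell=w$ and $D=7\alpha t\ell$. These parameters are allowed because

$$(2\tau-1)\ell>8\alpha\beta t\ell>\beta D.\tag{4}$$

The estimate of $N$ follows from $m\le N\le(m+1)(4M+4)(D+5)$ and $\ell\le16m$.

Theorem 8 gives $v(b_{start})\le6t\ell<D/\alpha$, which proves (a).

For (b), let $v$ be computed by the certificate. Since $v$ is monotone,

$$u\langle R,p_0\rangle\le v(b_{start})\le6t\ell<D-m$$

for every $R$. This also held at all earlier times, because u-values do not decrease. The claims follow from Theorem 2, Theorem 5(c), and (4). ■

For a constant integer $\rho$, the choices $(\alpha,\beta)=(\rho,1)$ and $(1,\rho)$ give the size bound $2^{N^{\Omega(1/\rho)}}$. The choice $\rho=\lfloor\sqrt r\rfloor$ gives $\rho=\Theta(\log N/\log\log N)$ and a size bound that is still superpolynomial in $N$. If the certificate starts with polynomial size and grows by polynomially many gates per run, then the behavior in (b) lasts for $2^r/N^{O(1)}$ runs.

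### 6.2 Mazes with an Efficient Heuristic

One might suspect that these bounds only reflect the hardness of set cover. We now give explicit mazes in which linear algebra provides an ideal heuristic, but monotone circuits remain large. The heuristic is based on the polynomial argument for covering by affine hyperplanes of Jamison [11] and Brouwer and Schrijver [1].

**Theorem 10** *There is an infinite family of covering mazes with the following properties. The u-values at convergence have no certificate of size less than $2^{2^{c\sqrt{\log N}}}$, for a constant $c>0$. However, there is a consistent heuristic $h$, computable in time polynomial in $N$, with which Min-Max LRTA\* without generalization makes no mistake.*

Proof: Let $q\ge2$ be a power of two, $t=4q\log_2(4q)$, and $d=56\log_2(4q)$. Identify $[m]$ with $\mathbb F_q^d\setminus\{0\}$, and use the sets $S_a=\{x:a\cdot x=1\}$ for $a\in\mathbb F_q^d$. A uniformly chosen set contains a given element with probability $1/q$, and two given elements with probability at most $1/q^2$. Hence it intersects a set of $s\le q$ elements with probability at least $s/(2q)$. The system is thus $q$-dispersed.

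Let $\delta(R)$ be the smallest total degree of a polynomial over $\mathbb F_q$ that vanishes on $R$ but not at $0$. It can be computed by solving linear systems in the $q^d$ monomials with exponents below $q$. It is nondecreasing in $R$, and $\delta(\emptyset)=0$. Multiplication by $1-a\cdot x$ shows that

$$\delta(R)\le1+\delta(R\setminus S_a).$$

The values of a polynomial of degree less than $d(q-1)$ sum to zero over $\mathbb F_q^d$. Therefore $\tau\ge\delta([m])\ge d(q-1)\ge7t$.

Take $\ell=w$ and $D=7t\ell$. Then $\log N=\Theta(\log^2q)$. By Theorems 2 and 8, a certificate at convergence has at least $2^{q-1}$ gates. This proves the first claim.

For $R\ne\emptyset$, define

$$e(R)=D-m+\max R,\qquad F(R)=\min(e(R),\ell\delta(R)),\qquad G_a(R)=\min(D-m,\ell\delta(R\setminus S_a)).$$

Then $G_a(R)\le F(R)\le G_a(R)+\ell$. If $p$ has height $y$, let

$$h\langle R,p\rangle=\begin{cases}\min\bigl(\max(0,e(R)-y),\ \ell\delta(R)+y\bigr)&\text{in the exit,}\\ \max\bigl(F(R)-y,\ G_a(R)\bigr)&\text{in arm }a\text{ with }y\ge1,\\ F(R)&\text{elsewhere.}\end{cases}$$

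Let $h=0$ on all other beliefs. Consistency is trivial where $h=0$, which includes height $D$ of the exit. Thus, it suffices to check (3).

The first two expressions equal $F(R)$ at $y=0$. Hence an action that does not change $R$ changes $h$ by at most one. There are two other cases.

- An action that removes an element in arm $a$ moves between heights of at least $\ell$. There, $h=G_a(R)$. This value is unchanged by the action, and it is zero if $R$ becomes empty.
- An action that removes an element in the exit moves between heights of at least $D-m\ge m$. There, $h=\max(0,e(R)-y)$. If the element is $\max R$, then $h\le1$ before the action. Otherwise, $e(R)$ is unchanged.

Thus, $h$ is consistent.

After $y<D$ forward moves from the start, $h$ equals $D-y$, since $\ell\delta([m])\ge D$. The u-values remain admissible [13, Theorem 2]. Hence every successor of the next forward move has a value of at most $D-y-1$, while the successor of a turn has a value of at least $D-y$. The robot therefore walks straight ahead in every run. ■

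### 6.3 Arbitrary Approximators

Superpolynomial lower bounds for unrestricted circuits are not known for problems in NP, so we give a conditional result. It follows the cryptographic use of interpolation by Krajíček and Pudlák [18].

**Theorem 11** *Assume that every covering maze has a consistent integer-valued function $v$ with $v(b_{start})=gd(b_{start})$ that is computed, in binary, by a Boolean circuit of size $N^{O(1)}$. Then any two disjoint NP sets can be separated by circuits of polynomial size. In particular, $\mathrm{NP}\cap\mathrm{coNP}\subseteq\mathrm{P/poly}$, and factoring has circuits of polynomial size.*

Proof: Let $A_1$ and $A_2$ be disjoint NP sets, and fix an input length. Take CNF formulas $\varphi_1(z,y)$ and $\varphi_2(z',y')$ of polynomial size, without empty clauses, that can be satisfied for a given input exactly when it belongs to $A_1$ and $A_2$, respectively. They use disjoint sets of $k_1$ and $k_2$ variables. Add the linking clauses $z_i\vee\neg z_i'$ and $\neg z_i\vee z_i'$. The resulting formula has $k=k_1+k_2$ variables and is unsatisfiable.

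The elements of our set system are the variables and the clauses. For each literal, there is a set that consists of its variable and the clauses that contain the literal. A cover with at most $k$ sets would be a satisfying assignment, so $\tau\ge k+1$. Choose $\ell=(k+1)w$ and $D=(2k+1)\ell$. The maze has polynomial size, and $D>kL$.

For an input $z$, let $R_z$ consist of the variables and clauses of $\varphi_2$ and the linking clauses whose unprimed literal is false under $z$. Each bit of $R_z$ is a constant, a bit of $z$, or the negation of such a bit.

If $z\in A_1$, then $R_z$ is the complement of the union of the $k_1$ sets of a satisfying assignment of $\varphi_1$. By Theorem 5(b), $f(R_z)\ge D-k_1L>k_2L$.

If $z\in A_2$, then $R_z$ is covered by the $k_2$ sets of a satisfying assignment of $\varphi_2$ with $z'=z$. Thus, $f(R_z)\le k_2L$.

Comparing $f(R_z)$ with $k_2L$ therefore separates the two sets. ■

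By Theorem 2, consistent u-values are exact at the start belief once they have converged. Thus, Theorem 11 applies to them if they are integers.

### 6.4 The Role of Consistency

The consistency assumption of Theorem 9 can be relaxed in two ways.

First, it is needed only on beliefs that are reachable from the start belief. To see this, add all singletons to the set system. This affects neither $\tau$, nor dispersion, nor the order of $\log N$. It makes every belief $\langle R,p_0\rangle$ with $R\neq\emptyset$ reachable, and the proof uses consistency only on walks from these beliefs.

Second, assume that $v\ge0$ vanishes on goal beliefs and satisfies only $v\le\mathcal Bv+\alpha-1$ elsewhere. Then $v/\alpha$ is consistent, so Theorem 9(a) still gives $v(b_{start})<gd(b_{start})$ for small circuits.

Consistency cannot, however, be replaced by admissibility. In our tasks, an oracle could supply the exact goal distances of the $D$ non-goal beliefs on the straight run and the $2D$ beliefs that result from them by one turn. These values and their propagation to supersets are admissible, have a small monotone circuit, and make the robot walk straight ahead. Our bounds concern values that are justified by one-step look-aheads, as the values learned by Min-Max LRTA\* are.

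## 7 Related Work

**Real-time search.** Koenig [13] shows that his bound on a single run is tight, using explicitly given state spaces. Sturtevant and Bulitko [22] prove lower bounds on state revisits for methods similar to LRTA\*. These bounds are polynomial in the number of states. They do not determine how many of the exponentially many beliefs of a maze must be learned, and they do not cover function approximators. We know of no earlier unconditional superpolynomial bound for Min-Max LRTA\* in mazes.

**Localization.** Dudek, Romanik, and Whitesides [3] prove that optimal localization in polygons is NP-hard. Tovey and Koenig [24] prove logarithmic hardness of approximation in gridworlds. Koenig, Mitchell, Mudgal, and Tovey [14] give an $O(\log^3N)$-approximation and hardness of approximation within $\log^{2-\epsilon}N$.

These hardness results limit computation time under complexity assumptions. They leave open that good values have a small representation that is merely hard to find. Theorems 4 and 9 exclude this unconditionally for learned tables and consistent monotone circuits. Theorem 6 shows that the gain-directed table version can remain polynomially worse than the approximation of [14] for exponentially many runs.

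**Heuristics and certificates.** Helmert and Mattmüller [7] bound the accuracy of particular families of planning heuristics. Helmert and Röger [8] show that A\* can need exponential effort with almost perfect heuristics. Inductive invariants serve as certificates of unsolvability in the work of Eriksson, Röger, and Helmert [4], and of optimality in the work of Dold et al. [2]. Definition 2 is a numerical relative of these certificates.

**Monotone circuits.** Interpolation by monotone real circuits is due to Pudlák [20]. The separation problem in Theorem 8 is closest to the unsatisfiability certificates for random formulas of Hrubeš and Pudlák [10] and Fleming, Pankratov, Pitassi, and Robere [5]. Gaps between monotone and general computation are known for circuits [23] and neural networks [19]. They concern the computation or uniform approximation of a specified function, whereas we allow every consistent function that is large at one belief. Our contributions are the reduction from convergence in mazes to such a separation problem, and the resulting trade-offs between size, accuracy, and plan-execution time.

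## 8 Conclusions

We studied how far the convergence guarantee of Min-Max LRTA\* can be improved for localization in mazes. For zero-initialized tables, the exponential bound is tight up to the constant in the exponent, even with propagation to supersets. Consistent monotone approximators cannot make the memory consumption polynomial. Neither can consistent Boolean circuits, if factoring is hard for circuits. A polynomial guarantee therefore has to restrict the mazes, leave these classes of values, or ask for less than convergence.

We did not optimize the constants, and our mazes are very different from the random mazes of [13]. It remains open whether monotone certificates can require size $2^{\Omega(N)}$, and how accurate monotone certificates of polynomial size can be in every maze.

## A Appendix: Proof of Theorem 7

Let $\mathcal P$ and $\mathcal Q$ be two copies of the support, each weighted by the original distribution. We delete sets from both copies as we go through the circuit. A node $g$ *separates* $(P,Q)$ if $g(P)>g([m]\setminus Q)$.

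Call $P\in\mathcal P$ *narrow at* $g$ if some $H\subseteq P$ with $|H|<r$ intersects every remaining $Q\in\mathcal Q$ for which $g$ separates $(P,Q)$. Likewise, call $Q\in\mathcal Q$ narrow at $g$ if some $H\subseteq Q$ with $|H|<r$ intersects every remaining $P$ for which $g$ separates $(P,Q)$. Deletions preserve narrowness.

Constants separate no pair. Input bit $i$ separates $(P,Q)$ only if $i\in P\cap Q$. Thus, all sets are narrow at all inputs and constants. We process the gates in topological order. At each gate, we simultaneously delete all sets that are not narrow there. We claim that this removes weight at most $2^{-r}$ from each copy.

Consider a gate $g$. Since it is nondecreasing, every pair that it separates is separated by one of its two arguments. All remaining sets are narrow at these arguments. Hence every remaining $Q$ has a subset $H(Q)$ with fewer than $2r$ elements that intersects every remaining $P$ for which $g$ separates $(P,Q)$.

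Build a tree whose nodes are labeled with subsets of $[m]$, with $\emptyset$ at the root. A node $T$ is a leaf if $|T|=r$ or if no remaining $Q$ is disjoint from $T$. Otherwise, let $Q_T$ minimize $g([m]\setminus Q)$ among the remaining sets $Q$ that are disjoint from $T$. The children of $T$ are the sets $T\cup\{i\}$ for $i\in H(Q_T)$. Each child has one more element than $T$, so at most $(2r)^r$ nodes have labels of size $r$.

Assume that $P$ is not narrow at $g$, and let $T\subseteq P$ be a node with $|T|<r$. Then there is a remaining $Q$ that is disjoint from $T$ and for which $g$ separates $(P,Q)$. By the choice of $Q_T$, the gate also separates $(P,Q_T)$. Thus, $P$ intersects $H(Q_T)$ and contains a child of $T$. Starting at the root, we find that $P$ contains a label of size $r$. The total weight of these sets $P$ is therefore at most

$$(2r)^r(4r)^{-r}=2^{-r}.$$

The argument for $\mathcal Q$ is the same with the roles exchanged: at a node $T$, choose a remaining $P$ that is disjoint from $T$ and maximizes $g(P)$. This proves the claim.

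If there are fewer than $2^{r-1}$ gates, then weight more than $1/2$ remains in each copy at the end. Take a remaining $P$. It is narrow at the output, and the output separates all pairs. Thus, some set with fewer than $r$ elements intersects every remaining $Q$. The sets $Q$ that intersect it have weight less than $r/(4r)=1/4$, which is a contradiction. ■

For background on monotone real circuits, see also [9].
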